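# THE EXACT SCHATTEN-NORM ACCURACY OF THE OPTIMAL APPROXIMATE SYMMETRIC SOLUTION OF $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\widehat X$ be the least-squares symmetric solution of $AXB=C$ nearest to a given symmetric matrix, both minimizations being in the Frobenius norm. We prove that in the Schatten $p$-norm, $1<p<\infty$, the residual of $\widehat X$ is within the factor $1/\sin(\pi/p)$ of the minimum over symmetric matrices. Its distance to the given matrix is within the same factor of the minimum over the least-squares solution set. No assumption is made on $A$ or $B$. As a bound for all sizes, the factor cannot be lowered by any solution formula that is linear in $C$ and the given matrix. In the spectral and nuclear norms the worst factor at order $n$ is $\pi^{-1}\log n+O(1)$. The proof also shows that triangular truncation has norm exactly $1/\sin(\pi/p)$ on the Schatten class for every $1<p<\infty$. Thus the Hollenbeck–Verbitsky theorem on the Riesz projection holds for matrix-valued functions with the same constant.

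*Mathematics subject classification:* 15A24, 15A60, 47B10, 65F20.

*Key words:* Least-squares solution, Optimal approximate solution, Schatten norm, Triangular truncation, Riesz projection.

## 1. Introduction

Write $SR^{n\times n}$ for the real symmetric matrices of order $n$, and $\|M\|_p$ for the Schatten norm of $M$, that is, the $\ell^p$ norm of its singular values. The cases $p=1,2,\infty$ are the nuclear, Frobenius and spectral norms. Given $A\in R^{m\times n}$, $B\in R^{n\times l}$ and $C\in R^{m\times l}$, let $S_E$ be the set of symmetric matrices minimizing the Frobenius norm of the residual of

$$AXB=C. \tag{1.1}$$

Given also $X^*\in SR^{n\times n}$, let $\widehat X$ minimize $\|X-X^*\|_2$ over $S_E$. We study the following problem.

**Problem 1.1.** *Given $p$, find for each of the following inequalities the smallest $K$ such that it holds for all $A$, $B$, $C$ and $X^*$:*

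$$\|A\widehat XB-C\|_p\le K\|AYB-C\|_p\qquad\forall\,Y\in SR^{n\times n}, \tag{1.2}$$

$$\|\widehat X-X^*\|_p\le K\|Y-X^*\|_p\qquad\forall\,Y\in S_E, \tag{1.3}$$

$$\|\widehat X-Y\|_p\le K\|X^*-Y\|_p\qquad\forall\,Y\in S_E. \tag{1.4}$$

The first two inequalities measure what is lost in the norm $\|\cdot\|_p$ by minimizing in the Frobenius norm. The third concerns the recovery of an unknown matrix $Y$ from $C=AYB$ and a prior estimate $X^*$. It bounds the error after the update by the error before it.

Symmetric solutions of (1.1) were described by Chu [3] and Dai [5]. Liao and Lei [14] obtained a closed formula for $\widehat X$ by combining the generalized singular value decomposition (GSVD) with the canonical correlation decomposition. For related nearness problems, see Li and Lim [13] and Wang, Li and Lim [22]. When $A=B=I$, Fan and Hoffman [8] showed that $\widehat X$ is optimal in every unitarily invariant norm, and Noferini and Poloni [17] characterize the affine nearness problems with this property. It fails for (1.1), as Example 1 below shows. Comparing $\|\cdot\|_p$ directly with $\|\cdot\|_2$ gives a factor that grows like a power of the dimension.

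We prove that for $1<p<\infty$ the answer to all three parts of Problem 1.1 is

$$K_p=\frac1{\sin(\pi/p)},$$

and that no formula linear in $(C,X^*)$ has a smaller worst-case constant. For $p=1$ and $p=\infty$ there is no finite constant, and the best constant at order $n$ is $\pi^{-1}\log n+O(1)$.

Problem 1.1 contains a classical question of operator theory as a limiting case: to find the norm of the map that replaces a matrix by its triangular part. For $1<p<\infty$ this map is bounded independently of the order, by Matsaev's theorem [10]. Davies [6] and Mathias [15] estimated closely related Hadamard multipliers, and such estimates lead to bounds of the right order in Problem 1.1. The difficulty lies in the exact value.

For the scalar analogue, the Riesz projection on $L^p$ of the circle, Gohberg and Krupnik [11] proved the lower bound $K_p$, and Hollenbeck and Verbitsky [12] proved equality. Neuwirth and Ricard [16] identified the norm of triangular truncation with that of the Riesz projection on matrix-valued functions, and found the value $\sqrt2$ for $p=4$. As far as we know, the exact norm was previously available only for $p=4/3$, $2$ and $4$. Theorem 4.1 gives it for all $1<p<\infty$.

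The proof has three parts. We first show that $\|Z\|_p\le K_p\|Z-V\|_p$ for $p>2$, under a condition on the eigenvalues of $V^HZ$ alone. We then place the least-squares projection in an analytic family of oblique projections, indexed by a strip, so that this condition holds on both edges of the strip. Finally we identify both stages of the definition of $\widehat X$ with such projections.

Several ingredients are borrowed. The use of real parts of powers as correction terms comes from Pichorides [19] and from [12]. The passage from $p$ to $p/2$ goes back to Cotlar [4], and the use of analytic families to Stein [20]. The main new step is the transfer of sharp scalar inequalities to matrices by two determinant inequalities, Hadamard's for $2<p<4$ and Fiedler's for $p>4$.

Section 2 contains the lemmas, and Section 3 proves the upper bounds. Section 4 gives the extremal examples and treats $p=1,\infty$.

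## 2. Notations and Lemmas

Auxiliary matrices may be complex. We write $M^H$ for the conjugate transpose, $\operatorname{Re}M=(M+M^H)/2$, $\langle M,N\rangle=\operatorname{tr}(N^HM)$, and $M*N$ for the Hadamard product. Eigenvalues are counted with algebraic multiplicity. Singular values $s_j(M)$, and eigenvalues $\lambda_j(H)$ of a Hermitian matrix, are in decreasing order. For a linear map $Q$ on a space of matrices, $\|Q\|_{p\to p}$ is the norm induced by $\|\cdot\|_p$.

Powers of complex numbers use the principal branch. Thus, for $q>0$, the function $\operatorname{Re}\zeta^q=|\zeta|^q\cos(q\arg\zeta)$, with $|\arg\zeta|\le\pi$, is continuous on the whole plane. The function $\kappa(x)=x\cot x$ is strictly decreasing and strictly concave on $(0,\pi)$.

Besides the inequalities of Hölder and Hadamard and the duality of Schatten norms, we use three standard facts about square matrices; see [2].

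* **(F1)** If $p\ge2$ and $f_1,\dots,f_n$ is an orthonormal basis, then $\sum_j\|Mf_j\|^p\le\|M\|_p^p$.
* **(F2)** (Fan and Hoffman [8]) $\lambda_j(\operatorname{Re}M)\le s_j(M)$ for every $j$.
* **(F3)** (Fiedler [9]) If $H$ and $H'$ are positive semidefinite, then $\det(H+H')\ge\prod_j(\lambda_j(H)+\lambda_j(H'))$.

**Lemma 2.1.** *Let $1<q<2$. Suppose that complex numbers $\eta_j,\zeta_j$ $(j=1,\dots,n)$ satisfy*

$$\sum_j\operatorname{Re}\eta_j=\sum_j\operatorname{Re}\zeta_j,\qquad \prod_j|t+\eta_j|\le\prod_j|t+\zeta_j|\quad\forall\,t>0.$$

*Then $\sum_j\operatorname{Re}\eta_j^q\ge\sum_j\operatorname{Re}\zeta_j^q$.*

*Proof.* The integral $\int_0^\infty(\log(1+\zeta/t)-\zeta/t)\,t^{q-1}dt$ converges and is analytic for $\zeta\notin(-\infty,0]$. For $\zeta>0$ a change of variable shows that it equals $-c\zeta^q$, with a constant $c>0$. By analytic continuation,

$$-c\operatorname{Re}\zeta^q=\int_0^\infty\Big(\log\Big|1+\frac\zeta t\Big|-\frac{\operatorname{Re}\zeta}t\Big)t^{q-1}dt .$$

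Both sides are continuous in $\zeta$, so the identity also holds on $(-\infty,0]$. Sum it over the $\eta_j$ and over the $\zeta_j$, and compare the integrands. □

**Lemma 2.2.** *Let $1<q<2$, $\theta=\pi/(2q)$ and $\beta=\sin\theta\,(\cos\theta)^{1-q}$. For all $s>0$ and all complex $\zeta$,*

$$s^{q-2}|s-\zeta|^2-s^q\sin^2\theta\ge-\frac{2\beta}q\operatorname{Re}\zeta^q. \tag{2.1}$$

*Proof.* By homogeneity take $s=1$. The function

$$F(\zeta)=|1-\zeta|^2-\sin^2\theta+\frac{2\beta}q\operatorname{Re}\zeta^q$$

tends to $+\infty$ as $|\zeta|\to\infty$, and $F(0)>0$. Suppose that its minimum is negative. By symmetry it is attained at some $\zeta=\rho e^{i\psi}$ with $\rho>0$ and $0\le\psi\le\pi$.

At $\psi=\pi$ the left derivative of $F$ in $\psi$ is $-2\beta\rho^q\sin q\pi>0$. Hence $\psi<\pi$, and $\zeta$ is a critical point:

$$\bar\zeta+\beta\zeta^{q-1}=1. \tag{2.2}$$

Define

$$b(x)=\frac{\sin x\,(\sin qx)^{q-2}}{(\sin(q-1)x)^{q-1}},\qquad 0<x<\pi/q .$$

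Then $b(\theta)=\beta$. Since $(2-q)q+(q-1)^2=1$, strict concavity of $\kappa$ gives

$$x\,b'(x)/b(x)=\kappa(x)-(2-q)\kappa(qx)-(q-1)\kappa((q-1)x)>0 .$$

Thus $b$ is strictly increasing.

Suppose that $\psi>0$. Multiply (2.2) by $e^{i\psi}$ and by $e^{-i(q-1)\psi}$, and take imaginary parts. This gives

$$\beta\rho^{q-1}\sin q\psi=\sin\psi,\qquad \rho\sin q\psi=\sin(q-1)\psi .$$

Therefore $\psi<\pi/q$ and $b(\psi)=\beta$. It follows that $\psi=\theta$ and $\rho=\cos\theta$. But then $F(\zeta)=0$, a contradiction.

Suppose that $\psi=0$. Then (2.2) reads $\beta\rho^{q-1}=1-\rho$, and the condition $\partial_\psi^2F\ge0$ reads $q\beta\rho^{q-1}\le1$. Hence $\rho\ge(q-1)/q$, and

$$\beta=(1-\rho)\rho^{1-q}\le q^{q-2}(q-1)^{1-q}=b(0+)<b(\theta).$$

This is again a contradiction. □

The scalar case of the next lemma is the inequality used by Verbitsky [21] and Essén [7].

**Lemma 2.3.** *Let $1<r\le2$ and $\omega=\pi/(2r)$. Let $M$ have eigenvalues $\mu_j$, and suppose that $H=\operatorname{Re}M$ is positive semidefinite. Then*

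$$\|M\|_r^r+\tan\omega\sum_j\operatorname{Re}\mu_j^r\le\frac{\operatorname{tr}H^r}{\cos^r\omega}. \tag{2.3}$$

*Proof.* For $r=2$ this is the identity $\operatorname{tr}M^HM+\operatorname{Re}\operatorname{tr}M^2=2\operatorname{tr}H^2$. Let $r<2$.

On $(0,\pi/2)$, the derivative of $(1+\tan\omega\cos r\psi)/\cos^r\psi$ has the sign of

$$\frac{\sin\psi}{\sin(r-1)\psi}-\tan\omega .$$

This expression is decreasing, because $\kappa$ is, and it vanishes at $\psi=\omega$. So the maximum occurs at $\omega$, and

$$|\zeta|^r+\tan\omega\operatorname{Re}\zeta^r\le\frac{(\operatorname{Re}\zeta)^r}{\cos^r\omega}\qquad\text{for }\operatorname{Re}\zeta\ge0. \tag{2.4}$$

By (F2) we can choose $\zeta_j$ with $\operatorname{Re}\zeta_j=\lambda_j(H)$ and $|\zeta_j|=s_j(M)$. For $t>0$, (F3) gives

$$\prod_j|t+\mu_j|^2=\det\big((t^2I+2tH)+M^HM\big)\ge\prod_j|t+\zeta_j|^2 .$$

Moreover $\sum\operatorname{Re}\mu_j=\operatorname{tr}H=\sum\operatorname{Re}\zeta_j$. Lemma 2.1 therefore gives $\sum\operatorname{Re}\mu_j^r\le\sum\operatorname{Re}\zeta_j^r$. Summing (2.4) over the $\zeta_j$ proves (2.3). □

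**Lemma 2.4.** *Let $q\ge2$ and $r=q/(q-1)$. Put $u(\eta)=-\operatorname{Re}\eta^q$ if $\eta\neq0$ and $|\arg\eta|\le3\pi/(2q)$, and put $u(\eta)=0$ otherwise. Then*

$$u(\eta)+u(e^{i\pi/q}\eta)\ge0. \tag{2.5}$$

*Moreover, for every complex $\eta$ there is a real $y$ such that*

$$\operatorname{Re}\Big(\frac{\mu^r}r-\eta\mu\Big)\ge\frac{u(\eta)}q\qquad\text{for all }\mu=x+iy,\ x\ge0. \tag{2.6}$$

*Proof.* The function $u$ is negative only where $|\arg\eta|<\pi/(2q)$. If one of the two points in (2.5) lies there, then both lie in the sector $|\arg\eta|\le3\pi/(2q)$ and the two values cancel. This proves (2.5).

For $\eta=0$ take $y=0$. Otherwise, by conjugation and the scaling $(\eta,\mu)\mapsto(t\eta,t^{q-1}\mu)$, we may assume that $\eta=e^{i\psi}$ with $0\le\psi\le\pi$. Put

$$f(\mu)=\frac{\mu^r}{r}-\eta\mu,\qquad \psi_1=\frac{(r-1)\pi}2=\frac\pi{2(q-1)} .$$

In the right half-plane, $\operatorname{Re}f''(\mu)=(r-1)\operatorname{Re}\mu^{r-2}\ge0$. Hence $\operatorname{Re}f(x+iy)$ is convex in $x\ge0$.

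If $\psi\le\psi_1$, then $\mu_0=e^{i(q-1)\psi}$ lies in the closed right half-plane, $f'(\mu_0)=0$, and $f(\mu_0)=-\eta^q/q$. Take $y=\operatorname{Im}\mu_0$.

If $\psi>\psi_1$, take $y=(\sin\psi/\sin\psi_1)^{q-1}$. Then $\operatorname{Re}f'(iy)=\sin(\psi-\psi_1)/\sin\psi_1\ge0$, so that

$$\operatorname{Re}f(x+iy)\ge\operatorname{Re}f(iy)=\frac{\sin^q\psi}{q\sin^{q-1}\psi_1}\ge0 .$$

This settles the case $\psi>3\pi/(2q)$. On $[\psi_1,3\pi/(2q)]$, the derivative of $-\cos q\psi/\sin^q\psi$ has the sign of $\cos(q-1)\psi\le0$, and the value at $\psi_1$ is $\sin^{1-q}\psi_1$. Hence $\operatorname{Re}f(iy)\ge-(\cos q\psi)/q$ on this interval, which completes the proof. □

## 3. The Solution of Problem 1.1

We begin with the matrix inequality on which the upper bounds rest.

**Theorem 3.1.** *Let $2<p<\infty$, and let $Z,V$ be complex matrices of the same size. Suppose that the nonzero eigenvalues of $V^HZ$, if there are any, can be arranged in pairs $(\eta,e^{2\pi i/p}\eta)$. Then*

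$$\max\{\|Z\|_p,\|V\|_p\}\le K_p\|Z\pm V\|_p. \tag{3.1}$$

*Proof.* The hypothesis is preserved when $V$ is replaced by $-V$, and when $Z$ and $V$ are exchanged. So it suffices to bound $\|Z\|_p$ by $K_p\|Z-V\|_p$. After appending zero rows or columns, the matrices are square. Put

$$q=p/2,\qquad \sigma=\sin(\pi/p),\qquad D=Z-V,\qquad G=V^HZ,$$

and let $\eta_j$ be the eigenvalues of $G$.

*Case 1: $2<p<4$.* With $\beta$ as in Lemma 2.2, we show that all square matrices $Z,V$ satisfy

$$\|D\|_p^p\ge\sigma^p\|Z\|_p^p-2\beta\sigma^{p-2}\sum_j\operatorname{Re}\eta_j^q. \tag{3.2}$$

By continuity we may assume that $Z$ is nonsingular. Take orthonormal bases $e_j$ and $f_j$ of singular vectors, with $Ze_j=\sqrt{\tau_j}\,f_j$ and $\tau_j>0$. Choose $\zeta_j$ such that

$$\operatorname{Re}\zeta_j=\operatorname{Re}(e_j^HGe_j),\qquad |\zeta_j|=\|Ge_j\| .$$

Then

$$\|(tI+G)e_j\|=|t+\zeta_j|\qquad\text{for every real }t. \tag{3.3}$$

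Hadamard's inequality gives $\prod|t+\eta_j|=|\det(tI+G)|\le\prod|t+\zeta_j|$. Also $\sum\operatorname{Re}\eta_j=\operatorname{Re}\operatorname{tr}G=\sum\operatorname{Re}\zeta_j$. By Lemma 2.1,

$$\sum_j\operatorname{Re}\eta_j^q\ge\sum_j\operatorname{Re}\zeta_j^q. \tag{3.4}$$

Next, $D^Hf_j=(\tau_jI-G)e_j/\sqrt{\tau_j}$. By (3.3), the number $d_j=\|D^Hf_j\|^2$ equals $|\tau_j-\zeta_j|^2/\tau_j$. The tangent to the convex function $d^q$ at $d=\sigma^2\tau_j$, together with (2.1), gives

$$d_j^q\ge\sigma^p\tau_j^q+q\sigma^{p-2}\tau_j^{q-1}(d_j-\sigma^2\tau_j)\ge\sigma^p\tau_j^q-2\beta\sigma^{p-2}\operatorname{Re}\zeta_j^q .$$

Summing over $j$ and using (F1) and (3.4), we obtain (3.2).

Now consider a pair $(\eta,e^{i\pi/q}\eta)$, and let $\psi=\arg\eta\in(-\pi,\pi]$. If $\psi+\pi/q\le\pi$, its contribution to $\sum\operatorname{Re}\eta_j^q$ is zero. Otherwise its contribution is

$$|\eta|^q\big(\cos q\psi-\cos(q\psi-2\pi q)\big)=2|\eta|^q\sin\big(q(\pi-\psi)\big)\sin\pi q\le0 .$$

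Hence (3.2) yields $\|D\|_p\ge\sigma\|Z\|_p$.

*Case 2: $p\ge4$.* Multiplying $Z$ and $V$ on the right by one unitary matrix, we may assume that $G$ is upper triangular with diagonal entries $\eta_j$. Put

$$r=\frac q{q-1},\qquad S=Z^HZ,\qquad H=S^{q-1}=(h_{ij}),\qquad c=\sigma^r\cot(\pi/p).$$

For any real numbers $y_j$ there is an upper triangular matrix $M$ with $\operatorname{Re}M=H$ and diagonal entries $\mu_j=h_{jj}+iy_j$. Since $\pi/(2r)=\pi/2-\pi/p$ and $\operatorname{tr}H^r=\|Z\|_p^p$, Lemma 2.3 gives

$$\sigma^r\|M\|_r^r\le\|Z\|_p^p-c\sum_j\operatorname{Re}\mu_j^r. \tag{3.5}$$

From $S=D^HZ+G$ we obtain

$$\|Z\|_p^p=\operatorname{Re}\operatorname{tr}(SM)=\operatorname{Re}\operatorname{tr}(D^HZM)+\sum_j\operatorname{Re}(\eta_j\mu_j). \tag{3.6}$$

As $1/p+1/p+1/r=1$, the inequalities of Hölder and Young give

$$|\operatorname{tr}(D^HZM)|\le\frac{\|D\|_p^p}{p\,\sigma^p}+\frac{\|Z\|_p^p}p+\frac{\sigma^r\|M\|_r^r}r. \tag{3.7}$$

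Combining (3.5)–(3.7), we find

$$\frac1p\big(\sigma^{-p}\|D\|_p^p-\|Z\|_p^p\big)\ge c\sum_j\operatorname{Re}\Big(\frac{\mu_j^r}r-\frac{\eta_j}c\,\mu_j\Big).$$

Choose $y_j$ by applying Lemma 2.4 to $\eta_j/c$. Since $h_{jj}\ge0$, the right side is at least $(c/q)\sum_ju(\eta_j/c)$. This is nonnegative by (2.5) and the hypothesis. □

The next theorem passes from eigenvalues to least-squares projections. A pair of matrices $(C_1,C_2)$ is identified with the block diagonal matrix $\operatorname{diag}(C_1,C_2)$, and its Schatten norms are defined accordingly.

**Theorem 3.2.** *Let $1<p<\infty$, and let $A_1,A_2,B_1,B_2$ be arbitrary complex matrices of compatible sizes. Let $P$ be either*

(a) *the orthogonal projection of the space of pairs onto the subspace of all $(A_1XB_1,\,A_2XB_2)$, or*

(b) *the orthogonal projection onto the subspace of all $A_1X_1B_1+A_2X_2B_2$.*

*Then $\|P\|_{p\to p}\le K_p$ and $\|I-P\|_{p\to p}\le K_p$.*

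*Proof.* The case $p=2$ is trivial. Since $P$ is self-adjoint and conjugate exponents have the same $K_p$, we may assume that $p>2$.

(a) Write $L_kX=A_kXB_k$. Choose a basis $\{X_\nu\}$ of $(\ker L_1\cap\ker L_2)^\perp$ that is orthogonal for both of the forms $\|L_1X\|_2^2$ and $\|L_2X\|_2^2$. Put $a_\nu=\|L_1X_\nu\|_2$ and $b_\nu=\|L_2X_\nu\|_2$, so that $a_\nu^2+b_\nu^2>0$.

Fix a pair $F=(C_1,C_2)$, and let $\gamma=\pi/2-\pi/p$. On the strip $|\operatorname{Im}z|\le\gamma$ define

$$X(z)=\sum_\nu\frac{\langle C_1,L_1X_\nu\rangle+e^z\langle C_2,L_2X_\nu\rangle}{a_\nu^2+e^{2z}b_\nu^2}\,X_\nu,$$

$$Z(z)=\big(L_1X(z),\,e^zL_2X(z)\big),\qquad V(z)=F-Z(z).$$

On the strip we have

$$|a_\nu^2+e^{2z}b_\nu^2|\ge\cos\gamma\,\big(a_\nu^2+|e^z|^2b_\nu^2\big),$$

while the corresponding numerator has modulus at most $(a_\nu+|e^z|b_\nu)\|F\|_2$. Hence $Z$ and $V$ are analytic and bounded there.

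By construction, the components of $V(z)$ satisfy

$$\langle V_1,L_1Y\rangle+e^z\langle V_2,L_2Y\rangle=0 \tag{3.8}$$

for $Y=X_\nu$, and hence for every $Y$. In particular $Z(0)=PF$. Equation (3.8) is equivalent to

$$B_1V_1^HA_1=-e^{\bar z}B_2V_2^HA_2 .$$

Put $N=B_1V_1^HA_1X(z)$. The nonzero eigenvalues of $V_1^HZ_1$ are those of $N$. The nonzero eigenvalues of $V_2^HZ_2$ are those of

$$e^zB_2V_2^HA_2X(z)=-e^{z-\bar z}N .$$

When $\operatorname{Im}z=\pm\gamma$, the factor $-e^{z-\bar z}$ equals $e^{\mp2\pi i/p}$. So Theorem 3.1 applies on both edges of the strip, and there

$$\max\{\|Z(z)\|_p,\|V(z)\|_p\}\le K_p\|F\|_p .$$

By the three lines theorem the same bound holds at $z=0$.

(b) Apply (a) to the coefficients

$$\tilde A_1=(A_1,\ A_2),\quad \tilde A_2=(A_1,\ -A_2),\quad \tilde B_1=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad \tilde B_2=\begin{pmatrix}B_1\\-B_2\end{pmatrix}. \tag{3.9}$$

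The subspace in (a) then consists of the pairs $(W+W',W-W')$, where

$$W=A_1X_{11}B_1+A_2X_{22}B_2,\qquad W'=A_1X_{12}B_2+A_2X_{21}B_1 .$$

The squared Frobenius distance of such a pair from $(C,C)$ is $2\|C-W\|_2^2+2\|W'\|_2^2$. Hence the projection of $(C,C)$ is $(PC,PC)$, with $P$ as in (b), and both bounds follow. □

**Theorem 3.3.** *Let $1<p<\infty$. For all real $A$, $B$, $C$ and all $X^*\in SR^{n\times n}$, the inequalities (1.2), (1.3) and (1.4) hold with $K=1/\sin(\pi/p)$.*

*Proof.* Put $W=C-A\widehat XB$. The normal equation of the symmetric least-squares problem is

$$A^TWB^T+BW^TA=0 .$$

It says that $(W,W^T)$ is orthogonal to every pair $(AXB,\,B^TXA^T)$. Let $Y$ be symmetric, and put $F=C-AYB$. Then

$$(F,F^T)=(W,W^T)+\big(A(\widehat X-Y)B,\ B^T(\widehat X-Y)A^T\big).$$

Thus $(W,W^T)=(I-P)(F,F^T)$ for a projection $P$ of type (a). Theorem 3.2 gives (1.2).

Now let $Y\in S_E$. As in [14, Theorem 3.1], $S_E$ is the set of symmetric solutions of $AXB=A\widehat XB$. By the projection theorem, $\widehat X-X^*$ is orthogonal to every symmetric $\Delta$ with $A\Delta B=0$. It therefore has the form $A^T\Lambda B^T+B\Lambda^TA$, and lies in the space

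$$\mathcal M=\{A^TX_1B^T+BX_2A\}.$$

On the other hand, $\Delta=Y-\widehat X$ satisfies $A\Delta B=0$ and $B^T\Delta A^T=0$, so it is orthogonal to $\mathcal M$. If $P$ is the orthogonal projection onto $\mathcal M$, we conclude that

$$\widehat X-X^*=P(Y-X^*),\qquad Y-\widehat X=(I-P)(Y-X^*).$$

Theorem 3.2(b) gives (1.3) and (1.4). □

**Remark 3.1.** Theorem 3.2 also shows that the Frobenius least-squares residual is within the factor $K_p$ of the least $p$-norm residual for the equation $A_1X_1B_1+A_2X_2B_2=C$. The same holds for the pair of equations $A_1XB_1=C_1$, $A_2XB_2=C_2$.

## 4. Extremal Examples for Problem 1.1

**Example 1.** Let $A=\operatorname{diag}(1,2)$, $B=I$ and $C=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Then $\widehat X=-\frac15\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and its residual has singular values $6/5$ and $3/5$. The residual of the zero matrix has singular values $1$ and $1$. So $\widehat X$ does not minimize the residual for $p=4$ or $p=\infty$.

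The worst cases arise from larger diagonal matrices with widely separated entries. Let $\mathcal T_k$ be the map that replaces a matrix of order $k$ by its strictly upper triangular part.

**Theorem 4.1.** *Let $1<p<\infty$. On real matrices and on complex matrices,*

$$\sup_k\|\mathcal T_k\|_{p\to p}=\sup_k\|I-\mathcal T_k\|_{p\to p}=\frac1{\sin(\pi/p)}. \tag{4.1}$$

*Moreover, let $f$ be a matrix-valued $L^p$ function on the unit circle, and let $P_+f$ be the part of its Fourier series with nonnegative frequencies. Then*

$$\int\|P_+f\|_p^p\le K_p^p\int\|f\|_p^p. \tag{4.2}$$

*Proof.* Split a block matrix into its block upper triangular part $Z$ and its block lower triangular part $V$, assigning the diagonal blocks to one of the two. Then $V^HZ$ is nilpotent. Theorem 3.1 bounds both parts by $K_p\|Z+V\|_p$ when $p>2$. The case $p=2$ is trivial, and duality gives $p<2$. This proves the upper bounds in (4.1).

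The rest of the proof is the standard transference argument; compare [11, 16]. For a matrix-valued trigonometric polynomial $f$, let $T_k(f)=(\hat f(j-i))_{i,j=1}^k$ be its block Toeplitz matrix. For large $k$ it differs in a bounded number of blocks from a block circulant, whose singular values are those of the matrices $f(e^{2\pi i\nu/k})$, $\nu=1,\dots,k$. Therefore

$$k^{-1}\|T_k(f)\|_p^p\longrightarrow\int\|f\|_p^p, \tag{4.3}$$

where the measure on the circle is normalized. The block upper triangular part of $T_k(f)$ is $T_k(P_+f)$. This proves (4.2) for polynomials, and the general case follows by density.

For the lower bounds let $0<\alpha<\pi/(2p)$, and put

$$\varphi(z)=\Big(\frac{1+z}{1-z}\Big)^{2\alpha/\pi},\qquad f=\varphi-\cos(2\alpha)\,\bar\varphi .$$

On the circle $\arg\varphi=\pm\alpha$, so $|f|=\sin(2\alpha)|\varphi|$. The Fourier coefficients of $f$ are real. The part of $f$ with positive frequencies is $\varphi-1$, and the part of $\bar f$ with nonpositive frequencies is $\bar\varphi-\cos2\alpha$.

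Apply (4.3) to the Fejér means of $f$ and $\bar f$. It follows that both suprema in (4.1), taken over real matrices, are at least

$$\frac{\|\varphi\|_{L^p}-1}{\sin(2\alpha)\,\|\varphi\|_{L^p}} .$$

As $\alpha\to\pi/(2p)$ we have $\|\varphi\|_{L^p}\to\infty$, and this quotient tends to $K_p$. □

By a *linear rule* we mean a linear map $(C,X^*)\mapsto\widetilde X\in SR^{n\times n}$, which may depend in any way on $A$, $B$ and $p$. In connection with (1.3) and (1.4) we also require that $\widetilde X\in S_E$. The map $(C,X^*)\mapsto\widehat X$ is such a rule.

**Theorem 4.2.** *Let $1<p<\infty$ and $K<1/\sin(\pi/p)$. For each of (1.2), (1.3) and (1.4) there are real matrices $A$, $B$ for which no linear rule, used in place of $\widehat X$, satisfies that inequality for all $C$ and $X^*$. In particular, the constant in Theorem 3.3 is best possible in all three inequalities.*

*Proof.* Fix $k$, and put $t_i=t^i$, $T=\operatorname{diag}(t_1,\dots,t_k)$ and $\mathcal S_t=\{TY:Y\in SR^{k\times k}\}$. The orthogonal projection $\Pi_t$ of $R^{k\times k}$ onto $\mathcal S_t^\perp$ is given by

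$$(\Pi_tF)_{ij}=\frac{t_j^2f_{ij}-t_it_jf_{ji}}{t_i^2+t_j^2}.$$

Thus $\Pi_t\to\mathcal T_k$ as $t\to\infty$. We claim that any projections $Q_t$ with kernel $\mathcal S_t$ satisfy

$$\liminf_{t\to\infty}\|Q_t\|_{p\to p}\ge\|\mathcal T_k\|_{p\to p},\qquad \liminf_{t\to\infty}\|I-Q_t\|_{p\to p}\ge\|I-\mathcal T_k\|_{p\to p}. \tag{4.4}$$

It suffices to consider the limit $Q$ of a convergent subsequence. From $Q_t\Pi_t=Q_t$ and $\Pi_tQ_t=\Pi_t$ we get $Q\mathcal T_k=Q$ and $\mathcal T_kQ=\mathcal T_k$.

Average the maps $F\mapsto D_1Q(D_1FD_2)D_2$ over all diagonal sign matrices $D_1,D_2$. The result multiplies the entry $f_{ij}$ by $\langle QE_{ij},E_{ij}\rangle$, where $E_{ij}$ is a matrix unit. This number is $1$ for $i<j$ and $0$ otherwise, so the average is $\mathcal T_k$. In the same way $I-Q$ averages to $I-\mathcal T_k$. Averaging does not increase the norm, and (4.4) follows.

For (1.2), take $A=T$, $B=I$ and $X^*=0$, and put $Q_tC=C-T\widetilde X$. Then $I-Q_t$ maps into $\mathcal S_t$. If the rule satisfies (1.2), then $Q_t$ vanishes on $\mathcal S_t$, so it is a projection with kernel $\mathcal S_t$. Taking $Y=0$ in (1.2) gives $\|Q_t\|_{p\to p}\le K$.

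For (1.3) and (1.4), take

$$A=(T,\ I),\qquad B=\begin{pmatrix}T\\-I\end{pmatrix},\qquad X^*=0 .$$

For a symmetric matrix $\Delta$ with lower left block $F$, the skew-symmetric part of $A\Delta B$ is $FT-TF^T$. It vanishes exactly when $F\in\mathcal S_t$. Given $F\in R^{k\times k}$, put

$$Y=\begin{pmatrix}0&F^T\\F&0\end{pmatrix},\qquad C=AYB=FT-TF^T,$$

so that $Y\in S_E$. Let $Q_tF$ be the lower left block of $\widetilde X$.

If $F\in\mathcal S_t$, then $C=0$ and $Q_tF=0$. In general $A(\widetilde X-Y)B=0$, so $Q_tF-F\in\mathcal S_t$. Thus $Q_t$ is a projection with kernel $\mathcal S_t$. Deleting the two diagonal blocks of a matrix does not increase its norm. Hence (1.3) implies $\|Q_t\|_{p\to p}\le K$, and (1.4) implies $\|I-Q_t\|_{p\to p}\le K$.

In each case, (4.1) and (4.4) give a contradiction for a suitable $k$ and large $t$. □

It remains to treat the nuclear and spectral norms. Let $\|\Phi\|_S$ be the norm of the map $F\mapsto\Phi*F$ with respect to $\|\cdot\|_\infty$. We use two known facts. First, $\|\Phi\|_S$ does not increase when columns are permuted, repeated or deleted, or when zero columns are added; this follows from the factorization theorem for Hadamard multipliers [18, Chapter 8]. Second, the triangular matrix of ones of order $k$ has norm $\delta_k=\pi^{-1}\log k+O(1)$; see [1].

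**Theorem 4.3.** *Let $p=1$ or $p=\infty$. For each of (1.2), (1.3) and (1.4), the smallest constant valid for all problems with an unknown of order $n$ is $\pi^{-1}\log n+O(1)$.*

*Proof.* The argument for Theorem 4.2 is valid for $p=1,\infty$. It bounds the three constants below by the norm of $\mathcal T_k$ or $I-\mathcal T_k$, with $k=n$ or $k=\lfloor n/2\rfloor$. For odd $n$, a zero column is appended to $A$ and a zero row to $B$ in the second example.

The matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has spectral norm at most $\pi$, by Hilbert's inequality. Testing on the constant vector shows that each of its triangular parts has norm at least $\log k-1$. This gives the lower bounds for $p=\infty$, and duality gives them for $p=1$.

For the upper bounds, consider a projection $P$ of type (a) in Theorem 3.2. Let $k$ be the rank of $\binom{A_1}{A_2}$. The GSVD provides bases $x_1,\dots,x_k$ of $(\ker A_1\cap\ker A_2)^\perp$ and $\{y_j\}$ of $(\ker B_1^H\cap\ker B_2^H)^\perp$ such that

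$$A_\nu x_i=\alpha_{\nu i}u_{\nu i},\qquad B_\nu^Hy_j=\beta_{\nu j}v_{\nu j}\qquad(\nu=1,2).$$

Here $\alpha_{\nu i},\beta_{\nu j}\ge0$, and each of the matrices $U_\nu=(u_{\nu i})$, $V_\nu=(v_{\nu j})$ has mutually orthogonal columns of length $0$ or $1$.

Put $a_{ij}=\alpha_{1i}\beta_{1j}$ and $b_{ij}=\alpha_{2i}\beta_{2j}$. The range of $P$ is spanned by the mutually orthogonal pairs $(a_{ij}u_{1i}v_{1j}^H,\ b_{ij}u_{2i}v_{2j}^H)$. So the first component of $P(C_1,C_2)$ is

$$U_1\big[\Phi*(U_1^HC_1V_1)+\Psi*(U_2^HC_2V_2)\big]V_1^H,$$

where

$$\Phi_{ij}=\frac{a_{ij}^2}{a_{ij}^2+b_{ij}^2},\qquad \Psi_{ij}=\frac{a_{ij}b_{ij}}{a_{ij}^2+b_{ij}^2},$$

with $0/0=0$. The second component is analogous. We have

$$\Phi_{ij}=\int_0^\infty\mathbf 1[a_{ij}>tb_{ij}]\,\frac{2t\,dt}{(1+t^2)^2}.$$

For each $t$, the $k$ rows of the zero-one matrix in the integrand have nested supports. After the rows are reordered, each of its columns is zero or a column of the triangular matrix of ones. Hence $\|\Phi\|_S\le\delta_k$.

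The matrix $\Psi$ vanishes outside the rows and columns for which $\xi_i=\log(\alpha_{1i}/\alpha_{2i})$ and $\xi_j'=\log(\beta_{1j}/\beta_{2j})$ are finite. On those rows and columns,

$$\Psi_{ij}=\frac1{2\cosh(\xi_i+\xi_j')}=\int_{-\infty}^\infty\frac{e^{\mathrm i t\xi_i}\,e^{\mathrm i t\xi_j'}}{4\cosh(\pi t/2)}\,dt ,$$

which gives $\|\Psi\|_S\le1/2$.

Consequently $P$ and $I-P$ have norm at most $\delta_k+3/2$ for $p=\infty$, and by duality for $p=1$. In the proof of Theorem 3.3, inequality (1.2) uses such a projection with $k\le n$. Inequalities (1.3) and (1.4) use one with $k\le2n$, through (3.9). The upper bounds follow. □
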